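# Calibrated Regression On Every Event Against An Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive distribution answers every yes-or-no question about an outcome. We ask whether an online forecaster facing an adversary can output distributions such that (1) the probability of each measurable event is calibrated, and (2) the CRPS regret to a baseline model is small. We show that it can, and we determine how many rounds are needed to reach error $\epsilon$. Goal (1) takes $O(\epsilon^{-4})$ rounds in any outcome space, and for real outcomes this is optimal up to logarithms. Both goals together take $\Theta(\epsilon^{-3-k/2})$ rounds for smooth baselines with $k\ge2$ parameters, hence $\Theta(\epsilon^{-4})$ for Gaussian baselines, and $\exp(\Theta(\epsilon^{-1/2}))$ rounds for unrestricted baselines. For every class of baselines, one covering number characterizes the answer up to polynomial relations. The algorithm resamples recent outcomes from rounds with similar baseline forecasts. The lower bounds show that every solution must behave in a similar way.

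## 1 Introduction

The users of a probabilistic forecast rarely ask the same question. Given a distribution over tomorrow's wind speed, an insurer reads off a tail probability, while a turbine operator needs the probability of a union of operating ranges. The forecaster usually does not know these events, and the data need not follow any distribution.

Deshpande, Marx and Kuleshov [1] formulated online calibrated regression for such settings. They ask for forecasts that are calibrated on each threshold event $\{y\le z\}$ and have low regret to a baseline under the continuous ranked probability score (CRPS). This covers only some users. The difference of two calibrated probabilities need not be calibrated, so even for intervals their guarantee holds only on average. Their forecasts also need not be monotone in $z$. The usual stronger requirement conditions on the entire forecast, and in high dimensions it needs exponentially many rounds [9, 12].

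In this paper we require a genuine probability distribution whose answer to *every* yes-or-no question is calibrated. Generic methods control one event at a time and pay for the number of events, so they give no guarantee here. We find that the complexity of the events plays no role. The difficulty is instead determined by the range of the baseline.

**Contributions.** First, we give an algorithm that is $\epsilon$-calibrated on every event after $O(\epsilon^{-4})$ rounds, in any outcome space. Second, we prove that the exponent 4 is optimal. A single event needs only $O(\epsilon^{-3})$ rounds, so making all answers come from one distribution has a polynomial cost. Third, we characterize the additional cost of low regret for every class of baselines, with matching rates for parametric and unrestricted baselines.

## 2 Background

Outcomes lie in $\mathcal Y=[0,1]$ unless stated otherwise. Let $\mathcal D$ be the set of Borel probability distributions on $\mathcal Y$. We write $F(A)$ for the probability of an event, $F(z)$ for the CDF, and $F\psi$ for the expectation of a function $\psi$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $0<\epsilon\le1/10$.

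**Online forecasting.** The CRPS and the Cramér distance are
$$\ell(F,y)=\int_0^1(F(z)-\mathbb I_{y\le z})^2dz,\qquad d(F,P)^2=\int_0^1(F(z)-P(z))^2dz .$$
We have $d\le1$, and expanding the square gives
$$\mathbb E_{y\sim P}[\ell(G,y)-\ell(F,y)]=d(G,P)^2-d(F,P)^2.\tag{1}$$
Atomless distributions are dense in $(\mathcal D,d)$. This space has $\delta$-nets of size $\exp(C/\delta)$ [21, Theorem 2.7.5].

**Online calibration.** The calibration error of probabilities $p_t$ for bits $a_t$ is
$$\frac1T\sum_v\Big|\sum_{t:\,p_t=v}(a_t-v)\Big|=\max_{f:[0,1]\to[-1,1]}\frac1T\sum_{t=1}^Tf(p_t)(a_t-p_t).\tag{2}$$
This is the classical error of [2], also used in [1]. It involves no binning or smoothing. We call $f$ a *test*.

## 3 Online recalibration on every event

Fix a horizon $T$ and a nonempty class $\mathcal F\subseteq\mathcal D$ containing the baseline's forecasts. In round $t$:

1. Nature reveals a baseline forecast $F_t\in\mathcal F$, which may be computed from any features.
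2. The forecaster draws a distribution $G_t\in\mathcal D$.
3. Nature reveals $y_t$.

Nature may know the algorithm and the entire past. It does not see the current round's random draws.

For an event $A$, let $\mathrm{Cal}_T(A)$ be the error (2) with $p_t=G_t(A)$ and $a_t=\mathbb I_{y_t\in A}$. Let $\mathrm{Reg}_T=\frac1T\sum_t(\ell(G_t,y_t)-\ell(F_t,y_t))$.

**Definition 1.** A forecaster is *$\epsilon$-calibrated on every event* if $\mathbb E\,\mathrm{Cal}_T(A)\le\epsilon$ for every measurable $A$ and every strategy of Nature.

Nature may know $A$, but the forecaster does not. The event cannot also be chosen after seeing the forecaster's random draws, since no algorithm succeeds in that case (Section 7).

**Definition 2.** A forecaster is *$\epsilon$-recalibrated* for $\mathcal F$ if it is $\epsilon$-calibrated on every event and $\mathbb E\,\mathrm{Reg}_T\le\epsilon$ for every strategy of Nature. We write $T^*(\epsilon)$ for the least horizon at which such a forecaster exists.

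We measure the size of $\mathcal F$ in two ways. Write $d(\mathcal F,P)=\inf_{F\in\mathcal F}d(F,P)$.

**Definition 3.** Distributions $V_1,\dots,V_M\in\mathcal D$ form a *$\rho$-menu* for $\mathcal F$ if
$$\min_j d(V_j,P)^2\le d(\mathcal F,P)^2+\rho\qquad\text{for all }P\in\mathcal D.$$
The *menu number* $N(\rho)$ is the least size of a $\rho$-menu. The *packing number* $K(\delta)$ is the largest number of members of $\mathcal F$ at pairwise distances greater than $\delta$.

Given a $\rho$-menu and $F\in\mathcal F$, equation (1) and the minimax theorem provide a probability vector $\lambda(F)$ with
$$\sum_j\lambda_j(F)\,\ell(V_j,y)\le\ell(F,y)+\rho\qquad\text{for all }y.\tag{3}$$
We call $\lambda$ the *routing rule*.

## 4 An algorithm for every event

The algorithm keeps one exponentially weighted memory of past outcomes for each menu entry. It forecasts the empirical distribution of a fresh sample from one memory.

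> **Algorithm 1: Recalibration by resampling**
>
> **Require:** menu $V_1,\dots,V_M$; routing rule $\lambda$; sample size $m\ge2$.
>
> Initialize $\mu_j=V_j$ for all $j$. For $t=1,\dots,T$:
> 1. Observe $F_t$ and draw $j_t\sim\lambda(F_t)$.
> 2. Draw $Y_1,\dots,Y_m$ independently from $\mu_{j_t}$. Output $G_t=\frac1m\sum_i\delta_{Y_i}$.
> 3. Observe $y_t$ and set $\mu_{j_t}\leftarrow(1-\frac1m)\mu_{j_t}+\frac1m\delta_{y_t}$.

To sample from a memory, one looks back a geometric number of steps in its list of outcomes, and draws from $V_j$ if the list is too short. After routing, a round therefore costs $m$ such draws. Without a baseline we take $M=1$ and any $V_1$. The lemmas of this section are proved in Appendix A.

### 4.1 Resampling produces calibrated forecasts

For every event $A$, the number $\mu_j(A)$ is a moving average of the bits $\mathbb I_{y_t\in A}$. Sampling rounds all of these numbers at once to the grid $\{0,\frac1m,\dots,1\}$, and it replaces each test by a smooth function. The error against a smooth test is nearly a telescoping sum.

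**Lemma 1 (Moving averages).** *Let $x_1\in[0,1]$, $a_i\in\{0,1\}$ and $x_{i+1}=x_i+(a_i-x_i)/m$. For a test $f$, let $g(x)=\mathbb Ef(\mathrm{Bin}(m,x)/m)$. Then*
$$\sum_{i=1}^ng(x_i)(a_i-x_i)\le7m+3n/\sqrt m .$$

**Lemma 2 (Calibration).** *In any measurable outcome space, for every routing rule and every event $A$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Cal}_T(A)\le\frac4{\sqrt m}+2\sqrt{\frac mT}+\frac{7Mm}T .$$
*With probability at least $1-\delta$, $\mathrm{Cal}_T(A)$ is at most the same bound plus $\sqrt{2\ln(1/\delta)/T}$.*

### 4.2 Resampling produces forecasts with low regret

The memory update is also a gradient step on the squared loss. Each memory therefore competes with its own menu entry.

**Lemma 3 (Regret).** *For every measurable $\psi:\mathcal Y\to[0,1]$,*
$$\mathbb E\,\frac1T\sum_t\Big[(G_t\psi-\psi(y_t))^2-(V_{j_t}\psi-\psi(y_t))^2\Big]\le\frac{Mm}T+\frac2m .$$
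*If the routing rule satisfies (3), then $\mathbb E\,\mathrm{Reg}_T\le\rho+Mm/T+2/m$.*

Together these lemmas give the upper bound.

**Theorem 1.** *For every class $\mathcal F$, Algorithm 1 with a smallest $(\epsilon/2)$-menu and $m=\lceil144/\epsilon^2\rceil$ is $\epsilon$-recalibrated whenever*
$$T\ge C\big(\epsilon^{-4}+\epsilon^{-3}N(\epsilon/2)\big).$$
*With $M=1$, it is $\epsilon$-calibrated on every event of any outcome space whenever $T\ge C\epsilon^{-4}$.*

*Proof.* Suppose $T\ge36m/\epsilon^2$ and $T\ge21Mm/\epsilon$. Each term in Lemma 2 is then at most $\epsilon/3$. By Lemma 3, the regret is at most $\epsilon/2+\epsilon/21+\epsilon^2/72\le\epsilon$. ∎

## 5 Lower bounds

We now consider an arbitrary forecaster that is $\epsilon$-calibrated on every event. All our lower bounds use the following kind of data. Pairs $(F_t,P_t)$ are drawn i.i.d. from a finite set, each $P_t$ is atomless, and $y_t\sim P_t$ independently. Define
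$$w_{ts}=G_t(\{y_s\})\ \ (s<t),\qquad R_t=\sum_{s<t}w_{ts},\qquad(Wx)_t=\sum_{s<t}w_{ts}x_s .$$
Write $\|w_t\|$ for the Euclidean norm of $(w_{ts})_{s<t}$, and write $\langle X_t\rangle=\mathbb E\frac1T\sum_tX_t$. Full proofs are in Appendix B.

### 5.1 Calibrated forecasts are averages of similar past rounds

Any bit sequence $a$ defines an event $\{y_s:a_s=1\}$, whose forecast probability is $(Wa)_t$. The forecaster does not see $a$. Thus the single random linear map $W$ must be calibrated on every bit sequence, which constrains it strongly.

**Lemma 4 (Structure).** *Let $x\in[0,1]^T$ be any function of the data. Let $z\in[0,1]$ and $h_t=P_t(z)$. Then:*

1. $|\langle x_t-(Wx)_t\rangle|\le\epsilon$. *In particular, $\langle1-R_t\rangle\le\epsilon$ and $T\ge1/\epsilon$.*
2. $\langle\|w_t\|\rangle\le3\epsilon$.
3. $\langle(Wx)_t(x_t-(Wx)_t)\rangle\le2\epsilon$.
4. $\langle|G_t(z)-(Wh)_t|\rangle\le4\epsilon$.

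So a typical forecast spreads nearly all its mass over $\Omega(\epsilon^{-2})$ past outcomes. It must also fit the rounds that supplied those outcomes about as well as it fits the current round.

**Lemma 5 (Locality).** $\big\langle\sum_{s<t}w_{ts}\,d(G_t,P_s)^2\big\rangle\le\langle d(G_t,P_t)^2\rangle+13\epsilon$.

### 5.2 Resampling is nearly optimal

We need two more tools. The first says that the probability that a linear forecast takes a particular value responds only weakly to the bias of the bits.

**Lemma 6 (Stability of atoms).** *Fix $u\in\mathbb R^n$ and $v\in\mathbb R$. Let $a_s\sim\mathrm{Ber}(\theta_s)$ be independent, and let $q(\theta)=\Pr(\sum_su_sa_s=v)$. Then*
$$|q(\theta)-q(\theta')|\le C\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in[\tfrac14,\tfrac34]^n.$$

The second replaces a forecast that fits many distributions by one with a short description.

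**Lemma 7 (Short averages).** *Let $J$ be a finite nonempty index set and $r\ge1$ an integer. Suppose that $V,P_s\in\mathcal D$ and $\alpha_s\in\mathbb R$ satisfy $d(V,P_s)^2\le\alpha_s-1/r$ for all $s\in J$. Then some average $\bar P=\frac1r\sum_{i=1}^rP_{s_i}$, with $s_i\in J$ and repetitions allowed, satisfies $d(\bar P,P_s)^2\le\alpha_s$ for all $s\in J$.*

**Theorem 2.** *Suppose that a forecaster is $\epsilon$-recalibrated for $\mathcal F$ at horizon $T$, even if only against sequences fixed in advance. Then:*

- *(a) $T\ge c\,\epsilon^{-4}/\ln^{10}(1/\epsilon)$. This part does not use the regret guarantee.*
- *(b) $T\ge c\,\epsilon^{-3}K(20\sqrt\epsilon)$.*
- *(c) $T^{1+\gamma}\ge c\,\epsilon\,N(80\epsilon/\sqrt\gamma)$ for every $\gamma\in(0,1]$.*

*Proof (sketch).* For (a), the forecaster must reuse each probability about $\epsilon^{-2}$ times to average out noise. By Lemma 6, it keeps reusing these values after a small change in the bias of the bits, and this creates error. For (b), a forecast needs about $\epsilon^{-2}$ outcomes from the last $O(\epsilon T)$ rounds, of which only a $1/K$ fraction have a suitable baseline. For (c), a large menu number yields data on which no distribution fits many rounds well, contradicting Lemma 5. Appendices B.3–B.5 give the complete arguments.

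## 6 Applications

### 6.1 Choice of baseline

Call $\mathcal F=\{F_u:u\in[0,1]^k\}$ a *regular $k$-parameter family* if $u\mapsto F_u$ is twice continuously differentiable into $L^2[0,1]$ and $d(F_u,F_{u'})\ge\kappa\|u-u'\|$ for some $\kappa>0$. The parameters describe one predictive distribution. The model that computes them from features can be arbitrary.

An example with $k=2$ is the family of Gaussians clipped to $[0,1]$, with mean in $[0,1]$ and standard deviation in $[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1$. Its parametrization is smooth and injective on a compact rectangle, with linearly independent partial derivatives, so it is regular. The baselines in the experiments of [1], Bayesian ridge regression and Gaussian processes, both output Gaussians.

**Theorem 3.**

1. *For every $\mathcal F$,*
$$c\ln\frac{N(80\epsilon)}\epsilon\le\ln T^*(\epsilon)\le C\ln\frac{N(\epsilon/2)}\epsilon .$$
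2. *$T^*(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if $K(\delta)$ is bounded by a polynomial in $1/\delta$.*
3. *For a regular family with $k\ge2$, $T^*(\epsilon)=\Theta(\epsilon^{-3-k/2})$. For $k=1$, $T^*(\epsilon)=\tilde\Theta(\epsilon^{-4})$. The constants depend on the family.*
4. *For $\mathcal F=\mathcal D$, $T^*(\epsilon)=\exp(\Theta(\epsilon^{-1/2}))$.*

*Proof.* Part 1 follows from Theorem 1, Theorem 2(c) with $\gamma=1$, and $T\ge1/\epsilon$.

For part 2, a maximal packing is a net, and $d(\cdot,P)^2$ is 2-Lipschitz. Hence $N(\rho)\le K(\rho/2)$. Now apply Theorems 1 and 2(b).

For part 3, round each coordinate of $u$ without bias to a grid of spacing $s$. The Hessian of $u\mapsto d(F_u,P)^2$ is bounded uniformly in $P$, so rounding increases this function by $O(s^2)$ in expectation. Thus $N(\rho)=O(\rho^{-k/2})$, and the rounding is an explicit routing rule. Also $K(\delta)=\Omega(\delta^{-k})$. Apply Theorems 1, 2(a) and 2(b).

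For part 4, any $\sqrt\rho$-net of $\mathcal D$ is a $\rho$-menu, so $\ln N(\rho)\le C/\sqrt\rho$. Conversely, cut $[0,1]$ into $n$ equal cells, and place mass $1/n$ at either the left end or the midpoint of each cell. Two choices that differ in at least $n/4$ cells have $d^2\ge1/(8n^2)$. The Gilbert–Varshamov bound gives $e^{cn}$ choices that pairwise differ in this way. So $\ln K(\delta)\ge c/\delta$ for small $\delta$, and Theorem 2(b) applies. ∎

**Squared error.** Suppose instead that regret is measured by the squared error of the predictive mean. Take as the menu the point masses on a uniform grid of spacing about $\sqrt\epsilon$, and route by rounding the mean of $F_t$ without bias. Spacing at most $\sqrt\epsilon$ adds at most $\epsilon/4$ to the loss. Lemmas 2 and 3, with $\psi(y)=y$ and $M=O(\epsilon^{-1/2})$, then handle an *unrestricted* baseline in $O(\epsilon^{-4})$ rounds. By Theorem 2(a), this is optimal up to logarithms.

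### 6.2 Uncertainty estimation

Theorem 1 applies to every interval and every union of intervals. Their probabilities are accurate conditionally on the reported value, as well as on average.

For $n$ classes and no baseline, Lemma 2 and a union bound show that all $2^n$ subsets are calibrated in the same run, with probability $1-\delta$, once
$$T\ge C\big(\epsilon^{-4}+\epsilon^{-2}(n+\ln(1/\delta))\big).$$
The algorithm never enumerates these subsets.

### 6.3 Online decision-making

Suppose that an agent's loss lies in $[0,1]$ and depends on its action and on whether $y_t\in A$. Suppose also that it chooses its action as a function of $p_t=G_t(A)$. Its realized loss minus its predicted loss is then $f(p_t)(a_t-p_t)$ for some test $f$. By (2), the two average losses differ by at most $\epsilon$ in expectation. The loss need not be monotone in $y$, and the forecaster needs no knowledge of the agent.

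## 7 Discussion

**Adversarial calibration methods.** The table compares the closest guarantees.

| Method | Outcomes | Calibration | Regret | Rounds |
|---|---|---|---|---|
| Hu et al. [7] | Binary | One event | Lipschitz proper loss | $\approx\epsilon^{-3}$ |
| Deshpande et al. [1] | Real | Thresholds | CRPS | $\mathrm{poly}(1/\epsilon)$ |
| Fishelson & Mohri [11] | $n$ classes | Entire forecast | None | $n^{O(1/\epsilon)}$ |
| This paper | Arbitrary | Every event | None | $O(\epsilon^{-4})$ |
| This paper | Real | Every event | CRPS, Gaussian baseline | $\Theta(\epsilon^{-4})$ |
| This paper | Real | Every event | CRPS, any baseline | $e^{\Theta(\epsilon^{-1/2})}$ |

The algorithm of [11] averages past outcomes with weights that do not depend on the data. It can therefore be applied to every event, where its analysis gives $\exp(O(1/\epsilon))$ rounds. We know of no earlier polynomial bound for Definition 1.

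**Events chosen in hindsight.** Draw the outcomes uniformly, run any forecaster, and define $a_t=\mathbb I\{(Wa)_t<1/2\}$ recursively. The event $\{y_t:a_t=1\}$ has calibration error at least $1/2$ almost surely. Hence the supremum over events cannot be moved inside the expectation in Definition 1.

**Limitations.** Theorem 2(a) leaves a logarithmic gap. For a general class, Theorem 3 determines $\ln T^*$ only up to constant factors and a constant rescaling of $\epsilon$. The lower bounds use events made of finitely many points of the outcome sequence, so they do not apply to small families such as thresholds.

## 8 Previous work & conclusion

Online calibration originates with Foster and Vohra [2]. The binary rate $\epsilon^{-3}$ was improved in [8], and calibration conditional on a high-dimensional forecast is studied in [9–12]. Gopalan, Hu and Rothblum [13] proposed calibrating every subset of labels. They give offline algorithms for a smooth version, with cost polynomial in the number of labels at fixed accuracy. General online methods for prescribed collections of tests appear in [14, 15].

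Algorithm 1 combines known ideas. The moving average is the tracking forecast of Mannor, Shamma and Arslan [3], who proved that it is weakly calibrated on binary sequences. Lemma 1 is a quantitative version of that fact. Passing from weak to ordinary calibration by random rounding is due to Kakade and Foster [4]; here sampling performs the rounding for all events coherently. Running one learner per baseline bin follows [1, 5, 6]. The resulting forecast resembles the analog ensembles used in meteorology [18].

The proof of Theorem 2(a) uses biased coins at many levels, as in [16], random choices at many time scales, as in [9, 12], and a martingale moment comparison of the kind used in [17]. Lemma 7 is a version of the core-set theorem of Bădoiu and Clarkson [19], and we apply it through sample compression [20].

**Conclusion.** One sequence of distributions can be calibrated on every event after polynomially many rounds, whatever the outcome space. For real outcomes, this forces the forecaster to reuse outcomes from similar past rounds. As a result, the CRPS of a baseline can be preserved at polynomial cost exactly when its forecasts range over a set with polynomial packing numbers.

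## Appendix A: Correctness of the algorithm

### A.1 Proof of Lemma 1

Let $B\sim\mathrm{Bin}(m,x)$ with $0<x<1$. Differentiating the binomial probabilities and applying Cauchy–Schwarz gives
$$|g'(x)|=\frac{|\mathbb E[f(B/m)(B-mx)]|}{x(1-x)}\le\sqrt{\frac m{x(1-x)}} .$$

Let $\Phi'=g$. By the mean value theorem, $m(\Phi(x_{i+1})-\Phi(x_i))=g(u_i)(a_i-x_i)$ for some $u_i$ between $x_i$ and $x_{i+1}$. Since $|g|\le1$, these terms sum to at most $m$. It remains to bound the sum of
$$e_i=|g(u_i)-g(x_i)|\,|a_i-x_i|.$$

Suppose $a_i=1$. On $[x_i,x_{i+1}]$ we have $1-u\ge(1-x_i)/2$, so
$$e_i\le(1-x_i)\int_{x_i}^{x_{i+1}}\sqrt{\frac m{u(1-u)}}\,du\le3\sqrt m\,\big(\sqrt{x_{i+1}}-\sqrt{x_i}\big).$$
A step with $a_i=0$ decreases $\sqrt{x_i}$ by at most $1-\sqrt{1-1/m}\le1/m$. If there are $n_0$ such steps, the increases of $\sqrt{x_i}$ therefore total at most $1+n_0/m$. Hence
$$\sum_{i:\,a_i=1}e_i\le3\sqrt m\,(1+n_0/m).$$
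Replacing $x$ by $1-x$ gives the corresponding bound for the steps with $a_i=0$. So $\sum_ie_i\le6\sqrt m+3n/\sqrt m$, and the lemma follows. ∎

### A.2 Proof of Lemma 2

Let $x_t=\mu_{j_t}(A)$ before the update. Given the past, $F_t$, $j_t$ and $y_t$, the forecast $p_t$ has law $\mathrm{Bin}(m,x_t)/m$. For a fixed test $f$, the conditional mean of $f(p_t)(a_t-p_t)$ is thus at most
$$g(x_t)(a_t-x_t)+\frac1{2\sqrt m}.$$
Apply Lemma 1 to the rounds of each memory. On every path, the conditional means sum to at most $7Mm+4T/\sqrt m$.

Each term $f(p_t)(a_t-p_t)$ lies in $[-1,1]$. By the Azuma–Hoeffding bound, the sum of the deviations from the conditional means is sub-Gaussian with variance proxy $T$. The maximum in (2) is attained by one of the $2^{m+1}$ sign functions on the grid. The expected maximum of their deviations is at most
$$\sqrt{2T(m+1)\ln2}\le2\sqrt{mT}.$$
By a union bound, this maximum exceeds $2\sqrt{mT}+\sqrt{2T\ln(1/\delta)}$ with probability at most $\delta$. ∎

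### A.3 Proof of Lemma 3

Fix a memory $j$ and put $u=V_j\psi$. In a round routed to $j$, let $b=\psi(y_t)$. Let $x$ and $x'=x+(b-x)/m$ be the values of $\mu_j\psi$ before and after the update. Then
$$(x-b)^2-(u-b)^2\le2(x-b)(x-u)=m\big[(x-u)^2-(x'-u)^2\big]+\frac{(b-x)^2}m .$$
Summing over rounds and memories gives at most $Mm+T/m$. Replacing $x$ by its unbiased estimate $G_t\psi$ adds a variance of at most $1/(4m)$ per round. This proves the first claim.

For the second, take $\psi(y)=\mathbb I_{y\le z}$ and integrate over $z$. Given the past and $F_t$, the index $j_t$ is independent of $y_t$. So (3) gives $\mathbb E\,\ell(V_{j_t},y_t)\le\mathbb E\,\ell(F_t,y_t)+\rho$. ∎

## Appendix B: Proofs of the lower bounds

We use three classical inequalities.

- **Khintchine [22].** For independent fair signs $\sigma_s$, $\mathbb E|\sum_su_s\sigma_s|\ge\|u\|/\sqrt2$.
- **Kolmogorov–Rogozin [23].** For $n$ independent bits with means in $[\frac14,\frac34]$ and nonzero coefficients $u_s$, each value of $\sum_su_sa_s$ has probability at most $C/\sqrt n$.
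- **Burkholder [24].** If $X$ is a finite sum of martingale differences $D_t$, then $\mathbb EX^4\le C\,\mathbb E(\sum_tD_t^2)^2$.

### B.1 The structure of calibrated forecasts

Use the data of Section 5. Each $G_t$ has countably many atoms, and each $P_s$ is atomless. So almost surely the outcomes are distinct and $G_t(\{y_s\})=0$ for all $s\ge t$.

Let $a\in\{0,1\}^T$ be generated from the data and from additional randomness independent of the forecaster's. Conditionally on the data and $a$, the sequence and the event $A=\{y_s:a_s=1\}$ are fixed, so Definition 1 applies. Almost surely, $\mathbb I_{y_t\in A}=a_t$ and $G_t(A)=(Wa)_t$. Averaging gives
$$\langle f(p_t)(a_t-p_t)\rangle\le\epsilon,\qquad p_t=(Wa)_t.\tag{4}$$
Because (2) is a maximum, the test $f$ in (4) may depend on the entire run.

**Proof of Lemma 4.** *Parts 1 and 3.* Given the data, draw $a_t\sim\mathrm{Ber}(x_t)$ independently. The tests $f=\pm1$ give part 1. Its special cases follow from $x\equiv1$ and $R_1=0$.

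Given the data and $W$, the mean of $p_t(a_t-p_t)$ is
$$(Wx)_t(x_t-(Wx)_t)-\mathrm{Var}(p_t).$$
The variance is at most $\|w_t\|^2/4\le\|w_t\|/4$. So the test $f(p)=p$, together with part 2, gives part 3.

*Part 2.* Take independent fair bits and $f(p)=\mathrm{sign}(\frac12-p)$. Then (4) reads $\langle|p_t-\frac12|\rangle\le\epsilon$. Given $W$, the variable $p_t-\frac12$ is a constant plus the symmetric variable $\sum_sw_{ts}(a_s-\frac12)$. Removing the constant cannot increase its mean absolute value. Khintchine's inequality now gives $\langle\|w_t\|\rangle\le2\sqrt2\,\epsilon$.

*Part 4.* Put $\xi_t=\mathbb I_{y_t\le z}-h_t$, and draw $a_t\sim\mathrm{Ber}((1+\xi_t)/2)$ independently given the data. The forecast $p_t$ is determined before $y_t$ is drawn, so $\mathbb E[a_t\mid p_t]=\frac12$. The same test again gives $\langle|p_t-\frac12|\rangle\le\epsilon$. Jensen's inequality, conditionally on the data and $W$, yields
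$$\langle|(W\xi)_t-(1-R_t)|\rangle\le2\epsilon .$$
Thus $\langle|(W\xi)_t|\rangle\le3\epsilon$. Finally, $G_t(z)-(Wh)_t-(W\xi)_t$ is the mass that $G_t$ places on $[0,z]$ outside the past outcomes. It lies in $[0,1-R_t]$, which proves part 4. ∎

**Proof of Lemma 5.** Fix $z$ and write $g_t=G_t(z)$. Let $h^2$ be the vector with entries $h_t^2$. Since $R_t\le1$,
$$\sum_{s<t}w_{ts}(g_t-h_s)^2-(g_t-h_t)^2\le\big[(Wh^2)_t-h_t^2\big]+2g_t\big(h_t-(Wh)_t\big).$$
By part 1 of Lemma 4, the bracket averages to at most $\epsilon$. In the last term, write $g_t=(Wh)_t+(g_t-(Wh)_t)$. Parts 3 and 4 bound the two contributions by $4\epsilon$ and $8\epsilon$. Integrate over $z$. ∎

### B.2 Two helper lemmas

**Proof of Lemma 6.** Discard the zero coefficients. The case $n\le1$ is immediate. Otherwise, split the indices into two sets, each of size at least $n/3$, and let $J$ be either one.

Let $E$ be the event $\sum_su_sa_s=v$, and put $\zeta_s=(a_s-\theta_s)/(\theta_s(1-\theta_s))$. Then $\partial_sq=\mathbb E[\mathbb I_E\zeta_s]$. With $e_s=\mathrm{sign}(\partial_sq)$,
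$$\sum_{s\in J}|\partial_sq|=\mathbb E\Big[\Pr(E\mid a_J)\sum_{s\in J}e_s\zeta_s\Big].$$
The Kolmogorov–Rogozin inequality, applied to the bits outside $J$, gives $\Pr(E\mid a_J)\le C/\sqrt n$. The $\zeta_s$ are independent and centered, with bounded variance, so $\mathbb E|\sum_{s\in J}e_s\zeta_s|\le C\sqrt n$. Hence $\|\nabla q\|_1\le C$ throughout $[\frac14,\frac34]^n$. ∎

**Proof of Lemma 7.** For a tuple in $J^r$, define
$$\bar\alpha=\frac1r\sum_i\alpha_{s_i},\qquad Q=\frac1r\sum_id(P_{s_i},\bar P)^2=\frac1{2r^2}\sum_{i,j}d(P_{s_i},P_{s_j})^2 .$$
Choose the tuple that maximizes $Q-\bar\alpha$. The mean minimizes average squared distance, so comparison with $V$ gives $Q-\bar\alpha\le-1/r$.

Fix $s\in J$ and let $D=d(P_s,\bar P)^2$. Then $D+Q=\frac1r\sum_id(P_s,P_{s_i})^2\le1$. Replace a uniformly chosen entry of the tuple by $s$. The expected change in $Q-\bar\alpha$ is
$$\frac{(r-1)(D+Q)-2rQ}{r^2}-\frac{\alpha_s-\bar\alpha}r ,$$
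which is at most zero by maximality. Rearranging gives $D-\alpha_s\le Q-\bar\alpha+(D+Q)/r\le0$. ∎

### B.3 Proof of Theorem 2(a)

Let $L=\lceil\log_2T\rceil+1$. We show that $T\ge c\epsilon^{-4}L^{-10}$. This suffices, because either $T\ge\epsilon^{-4}$ or $L\le C\ln(1/\epsilon)$.

Set $\beta=40L\epsilon$ and $\Delta=2\beta L=80L^2\epsilon$. We may assume that $\Delta$ is below a small absolute constant, since otherwise $\epsilon^{-4}L^{-10}\le C$.

**The event.** Keep the baseline constant and take every $P_t$ uniform. Give each dyadic interval $I$ of $\{1,\dots,2^{L-1}\}$ an independent fair sign $\sigma_I$. Define
$$\bar\theta_t=\frac13+\frac t{3T},\qquad\theta_t=\bar\theta_t+\beta\sum_{I\ni t}\sigma_I .$$
Each round lies in $L$ intervals. So $|\theta_t-\bar\theta_t|\le\Delta/2$ and $\theta_t\in[\frac14,\frac34]$. Given $\sigma$, draw $a_t\sim\mathrm{Ber}(\theta_t)$ independently. The pair $(\sigma,a)$ is independent of $W$. Let $p_t=(Wa)_t$.

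**Step 1: forecasts stay near $\bar\theta_t$.** Put
$$Z_t=|p_t-(W\theta)_t|+\bar\theta_t-(W\bar\theta)_t .$$
We have $\bar\theta_t\ge(W\bar\theta)_t$, because $\bar\theta$ is positive and increasing. Given $W$ and $\sigma$, the first term has mean at most $\|w_t\|/2$. Lemma 4 therefore gives $\langle Z_t\rangle\le3\epsilon$. Moreover,
$$|p_t-\bar\theta_t|\le Z_t+\Delta/2,\qquad|p_t-\theta_t|\le Z_t+\Delta .$$

Call round $t$ *regular* if $|p_t-\bar\theta_t|\le\Delta$. An irregular round has $Z_t>\Delta/2$. So the expected fraction of irregular rounds is at most $6\epsilon/\Delta\le1/4$, and
$$\big\langle|p_t-\theta_t|\,\mathbb I\{t\text{ irregular}\}\big\rangle\le3\langle Z_t\rangle\le9\epsilon.\tag{5}$$

**Step 2: values are reused many times.** Let $n_v$ be the number of rounds with $p_t=v$, and let $X_v=\sum_{t:\,p_t=v}(a_t-\theta_t)$. By (4) and Step 1,
$$\mathbb E\sum_v|X_v|\le T\big(\epsilon+\langle|p_t-\theta_t|\rangle\big)\le2\Delta T.$$

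Condition on $W$, so that only finitely many values $v$ are possible. Each $X_v$ is the terminal value of a martingale in the filtration generated by $\sigma$ and the successive bits. Let $X$ be this martingale stopped after the $k$-th use of $v$, and let $n=\min(n_v,k)$. Then $\mathbb EX^2\ge\frac3{16}\mathbb En$. Burkholder's inequality gives $\mathbb EX^4\le C\,\mathbb En^2\le Ck\,\mathbb En$. By optional stopping and Hölder's inequality, whenever $\mathbb En>0$,
$$\mathbb E|X_v|\ge\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{c\,\mathbb En}{\sqrt k}.$$
Summing over $v$ and averaging over $W$ gives
$$\mathbb E\sum_v\min(n_v,k)\le C\sqrt k\,\Delta T.$$
Take $k=\lfloor c_1/\Delta^2\rfloor\ge1$, with the absolute constant $c_1$ small enough that this bound is at most $T/4$.

Call a round *marked* if it is the $k$-th regular round with its forecast value. Call a regular round *late* if it follows the marked round with the same value. At most $\sum_v\min(n_v,k)$ regular rounds are not late. Hence the expected number of late rounds is at least $T/2$.

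**Step 3: reused values acquire a bias.** For each $\tau$, the maximal dyadic intervals inside $\{\tau+1,\dots,2^{L-1}\}$ partition that set, and there are at most $L$ of them. Let $S_\tau$ be the sum of their signs.

Let $\mathcal H_\tau$ be generated by $W$, the bits $a_1,\dots,a_\tau$, and the signs $\sigma_I$ with $\min I\le\tau$. Given $\mathcal H_\tau$, all other signs remain independent and fair. Each $t>\tau$ lies in exactly one interval of the partition, so
$$\mathbb E[S_\tau\mid\mathcal H_\tau]=0,\qquad\mathbb E[S_\tau\theta_t\mid\mathcal H_\tau]=\beta\quad(t>\tau).\tag{6}$$

Define a test by $f(p_\tau)=S_\tau/L$ for marked $\tau$, and $f=0$ at all other values. By (4),
$$L\epsilon T\ge\mathbb E\sum_{\tau\text{ marked}}\ \sum_tS_\tau\,\mathbb I_{p_t=p_\tau}(a_t-p_\tau).\tag{7}$$
Whether $\tau$ is marked is determined by $\mathcal H_\tau$. The terms with $t\le\tau$ therefore have mean zero, by (6). In the terms with $t>\tau$, we may replace $a_t$ by $\theta_t$, by conditioning on $W$, $\sigma$ and $a_1,\dots,a_{t-1}$. Each $t$ matches at most one marked round. So by (5), the irregular $t$ contribute at least $-9L\epsilon T$.

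The remaining terms are those with $\tau<t$ on the event
$$B_{\tau t}=\{\tau\text{ is marked and }|p_\tau-\bar\theta_t|\le\Delta\}\in\mathcal H_\tau .$$
Let $q=\Pr(p_t=p_\tau\mid\mathcal H_\tau,\sigma)$ and $\bar q=\Pr(p_t=p_\tau\mid\mathcal H_\tau)$. Given $\mathcal H_\tau$, the equation $p_t=p_\tau$ is a fixed linear equation in $a_{\tau+1},\dots,a_{t-1}$. Changing the signs moves each $\theta_s$ by at most $\Delta$. Lemma 6 therefore gives $|q-\bar q|\le C\Delta$.

On $B_{\tau t}$ we have $|\theta_t-p_\tau|\le2\Delta$. Using (6), on this event
$$\mathbb E\big[S_\tau\mathbb I_{p_t=p_\tau}(\theta_t-p_\tau)\mid\mathcal H_\tau\big]=\mathbb E\big[S_\tau\,q\,(\theta_t-p_\tau)\mid\mathcal H_\tau\big]\ge\beta\bar q-CL\Delta^2 .$$
The sum of $\mathbb E[\mathbb I_{B_{\tau t}}\bar q]$ over all pairs $\tau<t$ is the expected number of late rounds, which is at least $T/2$.

It remains to count the error terms. Fix $t$. Each $\tau<t$ for which $B_{\tau t}$ holds accounts for $k$ regular rounds $s<t$ with $|\bar\theta_s-\bar\theta_t|\le2\Delta$, that is, with $t-s\le6\Delta T$. Different marked rounds account for disjoint sets of rounds. So there are at most $6\Delta T/k\le C\Delta^3T$ such $\tau$.

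Substituting into (7) gives
$$L\epsilon T\ge\beta T/2-9L\epsilon T-CL\Delta^5T^2 .$$
Since $\beta=40L\epsilon$, we obtain $C\Delta^5T\ge10\epsilon$. Therefore $T\ge c\epsilon^{-4}L^{-10}$. ∎

### B.4 Proof of Theorem 2(b)

Let $K=K(20\sqrt\epsilon)$, and let $F^{(1)},\dots,F^{(K)}$ be a corresponding packing. Choose atomless $P^{(i)}$ with $d(F^{(i)},P^{(i)})^2\le\epsilon$ whose pairwise distances still exceed $20\sqrt\epsilon$. In each round, draw $i_t$ uniformly and set $(F_t,P_t)=(F^{(i_t)},P^{(i_t)})$.

By (1) and the regret guarantee, $\langle d(G_t,P_t)^2\rangle\le2\epsilon$. The triangle inequality and Lemma 5 then give
$$\Big\langle\sum_{s<t}w_{ts}\,d(P_t,P_s)^2\Big\rangle\le2\cdot2\epsilon+2\cdot15\epsilon=34\epsilon .$$
So the average weight on rounds with $i_s\ne i_t$ is at most $34/400<1/10$.

Part 1 of Lemma 4, with $x_t=t/T$, gives $\langle\sum_{s<t}w_{ts}(t-s)\rangle\le\epsilon T$. So the average weight on rounds with $t-s>10\epsilon T$ is at most $1/10$. We also have $\langle1-R_t\rangle\le1/10$.

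Define
$$J_t=\{s<t:\ i_s=i_t,\ t-s\le10\epsilon T\},\qquad U_t=\sum_{s\in J_t}w_{ts}.$$
The three bounds show that $\langle U_t\rangle\ge1/2$. Independence of the indices gives $\langle|J_t|\rangle\le10\epsilon T/K$. Since $U_t\le1$, Cauchy–Schwarz gives $U_t\le U_t^{2/3}\le\|w_t\|^{2/3}|J_t|^{1/3}$. By Hölder's inequality and part 2 of Lemma 4,
$$\tfrac12\le(3\epsilon)^{2/3}(10\epsilon T/K)^{1/3}.$$
Hence $T\ge K/(720\epsilon^3)$. ∎

### B.5 Proof of Theorem 2(c)

Put $\rho=40\epsilon/\sqrt\gamma$ and $q=T^{-1-\gamma}$. We show that $N(2\rho)\le CT^{1+\gamma}/\epsilon$. We may assume $2\rho<1$, since otherwise $N(2\rho)=1$.

Let $\alpha(P)=d(\mathcal F,P)^2+\rho\in[0,2]$. Say that $V$ *serves* $P$ if $d(V,P)^2\le\alpha(P)$. Let $\mathcal P$ be a $(\rho/4)$-net of $\mathcal D$ made of atomless distributions, with $\ln|\mathcal P|\le C/\rho$. Squared distances are 2-Lipschitz in $P$, so any collection that serves all of $\mathcal P$ is a $2\rho$-menu.

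We claim that every nonempty $\mathcal S\subseteq\mathcal P$ has more than a $q$ fraction of its members served by a single $V\in\mathcal D$. Given the claim, greedy selection yields
$$N(2\rho)\le1+q^{-1}\ln|\mathcal P|\le CT^{1+\gamma}/\epsilon,$$
as required.

Suppose that the claim fails for some $\mathcal S$. Draw each $P_t$ uniformly from $\mathcal S$. Let $F_t\in\mathcal F$ be a fixed function of $P_t$ with $d(F_t,P_t)^2\le d(\mathcal F,P_t)^2+\epsilon$. Define the margins
$$u_s(V)=\max\{0,\ \alpha(P_s)-d(V,P_s)^2\}\in[0,2].$$

**The forecasts have large margins.** By (1) and the regret guarantee,
$$\langle d(G_t,P_t)^2\rangle\le\langle\alpha(P_t)\rangle-\rho+2\epsilon .$$
Part 1 of Lemma 4, with $x_t=\alpha(P_t)/2$, gives $\langle\sum_{s<t}w_{ts}\alpha(P_s)\rangle\ge\langle\alpha(P_t)\rangle-2\epsilon$. Combining these bounds with Lemma 5,
$$\Big\langle\sum_{s<t}w_{ts}\,u_s(G_t)\Big\rangle\ge\rho-17\epsilon.\tag{8}$$

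**No distribution has many large margins.** Fix $r\ge1$ and a tuple of $r$ rounds. Condition on the distributions $P_s$ of those rounds. Their average serves each other $P_s$ independently, with probability at most $q$. It therefore serves at least $j=\lceil3r/\gamma\rceil$ other rounds with probability at most $(Tq)^j\le T^{-3r}$.

There are $T^r$ tuples. So, outside an event of probability at most
$$\sum_{r\ge1}T^{-2r}\le1/T\le\epsilon,$$
every average of $r$ of the $P_s$ serves at most $r+3r/\gamma\le4r/\gamma$ rounds, for all $r$.

When this holds, Lemma 7 shows that $|\{s:u_s(V)\ge1/r\}|\le4r/\gamma$ for every $V\in\mathcal D$ and every $r$. Consequently,
$$\sum_su_s(V)^2=\int_0^22x\,|\{s:u_s(V)\ge x\}|\,dx\le\frac8\gamma\int_0^2x\lceil1/x\rceil\,dx\le\frac{32}\gamma .$$
This bound holds for all $V$ at once, so it applies to $V=G_t$.

On the exceptional event, we use $\sum_sw_{ts}u_s(G_t)\le2$. Cauchy–Schwarz and part 2 of Lemma 4 then bound the left side of (8) by $3\epsilon\sqrt{32/\gamma}+2\epsilon$. It follows that
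$$\rho\le19\epsilon+17\epsilon/\sqrt\gamma\le36\epsilon/\sqrt\gamma,$$
which contradicts the choice of $\rho$. This proves the claim and the theorem. ∎
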